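\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\Q}{\mathrm{Q}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\title{Positive definite completion problems for graphs with directed cycles and bidirected edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

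\begin{document}
\maketitle

\begin{abstract}
Ben-David and Rajaratnam proved that the Gaussian model of a directed acyclic graph (DAG) contains a completion of every partial positive definite matrix over the graph exactly when the DAG is perfect. We remove the assumption of acyclicity. Among all orientations of all undirected graphs, only the perfect DAGs have this property, and every other orientation fails on a nonempty open set of partial matrices. We also allow correlated errors, represented by bidirected edges. For a class containing all simple directed graphs and all simple acyclic mixed graphs, we determine when almost every partial positive definite matrix can be completed and when every one can. The two answers differ. An example shows that the first characterization does not extend to all simple mixed graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A partial matrix over an undirected graph $\G$ is a symmetric array whose entries are given on the diagonal and on the edges of $\G$, and left open elsewhere. It is partial positive definite if all of its fully specified principal blocks are positive definite. For instance,
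\[
\begin{pmatrix}1&4/5&?\\ 4/5&1&4/5\\ ?&4/5&1\end{pmatrix}
\]
is partial positive definite over the path $1-2-3$. A completion problem asks whether the open entries can be filled so as to obtain a member of a prescribed set of positive definite matrices. The value $16/25$ turns the array above into a covariance matrix of the Markov chain $1\to2\to3$. The model $1\to 2\leftarrow 3$ demands the value $0$, which gives an indefinite matrix.

Grone, Johnson, S\'a and Wolkowicz \cite{Grone} showed that positive definite completions exist for all partial positive definite matrices over $\G$ precisely when $\G$ is decomposable. Ben-David and Rajaratnam \cite[Theorem 4.1]{BR} found the directed counterpart: completions within the Gaussian model of a DAG always exist precisely when the DAG is perfect, that is, when any two parents of a vertex are adjacent.

DAG models are the linear structural equation models with no feedback and no correlated errors. Much is known about the parametrization when these restrictions are lifted. It is generically injective for simple acyclic mixed graphs \cite{BP}, and Drton, Foygel and Sullivant \cite{DFS} determined when it is injective everywhere. Conditions for two graphs to define the same model are given in \cite{NMEB,Amendola}. Am\'endola et al.\ \cite{Amendola} proved that the model of a simple mixed graph, cyclic or not, has one dimension for each vertex and each edge. Its dimension thus equals the number of entries prescribed by a partial matrix. This count does not settle existence, since the directed triangle does not fill the cone of $3\times3$ positive definite matrices (see \cite[Example 8]{Amendola}). For fully specified matrices, existence together with uniqueness has been studied in econometrics under the name of exact identification \cite{RWZ}. We know of no earlier extension of the theorem of \cite{BR} to feedback or to correlated errors.

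In this paper we extend it in both directions. First, acyclicity turns out to be a consequence of completability. If a directed graph without $2$-cycles completes even a dense set of partial positive definite matrices, then it is a perfect DAG. Second, a simple acyclic mixed graph completes a dense set exactly when each of its bidirected components, together with its parents, is complete. It completes every partial positive definite matrix exactly when it also satisfies the identifiability criterion of \cite{DFS}. Theorem \ref{thm:main} combines the two results.

Cycles are the main difficulty. The proof in \cite{BR} removes a sink and uses a recursion that determines the only possible completion. A cyclic graph need not have a sink, and its completion equations form a nonlinear system that can have several real solutions, all of which must be excluded. We do this by letting the partial matrix degenerate at as many independent rates as the model has parameters. Along such a sequence, the regression residuals of any solution must align with its structural errors. This forces every clique to lie in the family of one vertex, and a sink can then be found in a clique tree.

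The paper is arranged as follows. Notation and known results are collected in \S\ref{sec:pre}. Acyclic mixed graphs are treated in \S\ref{sec:acyclic} and directed graphs with cycles in \S\ref{sec:cyclic}. In \S\ref{sec:main} we prove the main theorem and examine its conditions through examples.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph theoretic notation}

A \emph{mixed graph} $\Hh$ on $V=\{1,\dots,p\}$ has arrows $i\to j$ and bidirected edges $i\leftrightarrow j$, with $i\ne j$. It is \emph{simple} if at most one edge joins any two vertices, a \emph{digraph} if it has no bidirected edges, and \emph{acyclic} if it has no directed cycle. Throughout, $\G$ denotes the undirected version of the mixed graph under discussion, and adjacency refers to $\G$. A \emph{clique} is a maximal complete set. The subgraph induced by $A\subseteq V$ is $\Hh_A$.

We write $\pa(j)=\{i:i\to j\}$, $\fa(j)=\pa(j)\cup\{j\}$ and $\sib(j)=\{i:i\leftrightarrow j\}$. A \emph{sink} is a vertex with no outgoing arrow. An \emph{ancestor} of $j$ is a vertex from which a directed path leads to $j$, and a set is \emph{ancestral} if it contains the parents of its members. A \emph{district} is a connected component $\Delta$ of the graph formed by $V$ and the bidirected edges. We put $\fa(\Delta)=\bigcup_{j\in\Delta}\fa(j)$.

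\begin{definition}
A mixed graph $\Hh$ is \emph{perfect} if $\fa(\Delta)$ is complete for every district $\Delta$. It is \emph{arid} if there is no $A\subseteq V$ with $|A|\ge2$ such that $\Hh_A$ has a single district and has a vertex that can be reached from all the others by directed paths in $\Hh_A$.
\end{definition}

The districts of a digraph are single vertices. Hence every digraph is arid, and for DAGs the word perfect has its usual meaning. The term arid comes from \cite{SER}.

An undirected graph is \emph{decomposable} if it has no induced cycle of length at least four. We use two standard properties of such graphs \cite{BPe}.
\begin{itemize}
\item[(D1)] Given a clique $C$, the vertices can be numbered so that $C=\{1,\dots,c\}$ and each set $B_j=\{i<j: i\text{ is adjacent to }j\}$ is complete.
\item[(D2)] There is a tree whose nodes are the cliques, in which the cliques containing any given vertex form a subtree.
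\end{itemize}

\subsection{Gaussian models over mixed graphs}

Let $\Theta_\Hh$ be the set of pairs $\theta=(\Lambda,\Omega)$ of real $p\times p$ matrices such that $I-\Lambda$ is invertible, $\Omega\succ0$, $\Lambda_{ij}=0$ unless $i\to j$, and $\Omega_{ij}=0$ unless $i=j$ or $i\leftrightarrow j$. The solution of $X=\Lambda^TX+\varepsilon$, with $\varepsilon\sim\mathrm N_p(0,\Omega)$, has covariance matrix
\[
\phi(\theta)=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\]
We set $\PD_\Hh=\phi(\Theta_\Hh)$. For a DAG this is the space studied in \cite{BR}. For an undirected graph, $\PD_\G$ is the set of $\Sigma\succ0$ with $(\Sigma^{-1})_{ij}=0$ for all distinct nonadjacent $i,j$. Submatrices are written $\Sigma_{A,B}$ and $\Sigma_A$, and $\Sigma_{jj|A}=\Sigma_{jj}-\Sigma_{j,A}(\Sigma_A)^{-1}\Sigma_{A,j}$. Vectors indexed by a subset of $V$ are padded with zeros when needed.

\begin{theorem}[Drton, Foygel and Sullivant {\cite[Theorems 1 and 2]{DFS}}]\label{thm:DFS}
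The map $\phi$ is injective on $\Theta_\Hh$ if and only if $\Hh$ is acyclic and arid. Such a graph is necessarily simple.
\end{theorem}

\subsection{The completion problem}

Partial matrices over $\G$ form a space $\R^N$, where $N$ is $p$ plus the number of edges of $\G$. The partial positive definite ones form an open convex cone $\Q_\G$. Let $\pi$ be the map that restricts a symmetric matrix to the diagonal and the edges of $\G$. If $\Hh$ is simple, then $\Theta_\Hh$ is also an open subset of $\R^N$.

\begin{definition}
A mixed graph $\Hh$ is \emph{completable} if $\pi(\PD_\Hh)=\Q_\G$. It is \emph{densely completable} if $\pi(\PD_\Hh)$ is dense in $\Q_\G$.
\end{definition}

Since $\pi(\PD_\Hh)$ is semialgebraic, it is dense in $\Q_\G$ exactly when it contains Lebesgue almost every point of $\Q_\G$.

\begin{lemma}\label{lem:basic}
$(a)$ If $\Hh$ is completable, or densely completable, then so is $\Hh_A$ for every ancestral set $A$.

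$(b)$ If $\Hh$ is densely completable, then $\G$ is decomposable.
\end{lemma}

\begin{proof}
$(a)$ The equations for $X_A$ involve no other coordinates of $X$, so $\phi(\Lambda,\Omega)_A=\phi(\Lambda_A,\Omega_A)$. The restriction map $\Q_\G\to\Q_{\G_A}$ is continuous. It is onto, because a partial matrix can be extended by ones on the diagonal and zeros on the remaining edges. Both claims follow.

$(b)$ The image under $\pi$ of the cone of all positive definite matrices is open and convex, so it is the interior of its closure. That closure contains the open set $\Q_\G$. Hence every element of $\Q_\G$ has a positive definite completion, and $\G$ is decomposable by \cite{Grone}.
\end{proof}

\section{The completion problem for acyclic mixed graphs}\label{sec:acyclic}

In this section $\Hh$ is simple and acyclic, and it is numbered so that $i\to j$ implies $i<j$. We add one vertex at a time, adapting the stepwise inversion of \cite[\S3]{DFS} to partial matrices.

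Let $\Hh'$ be the graph induced by $V'=V\setminus\{p\}$. The neighbors of the sink $p$ form the disjoint union $S=\pa(p)\cup\sib(p)$. We write $\theta=(\theta',\lambda,\eta,\tau)$, where $\theta'=(\Lambda',\Omega')\in\Theta_{\Hh'}$ and
\[
\lambda=\Lambda_{V',p}\in\R^{\pa(p)},\qquad \eta=\Omega_{V',p}\in\R^{\sib(p)},\qquad \tau=\Omega_{pp|V'}>0 .
\]
These four components vary freely. Put $\Sigma'=\phi(\theta')$. Regressing $\varepsilon_p$ on $\varepsilon_{V'}=(I-\Lambda')^TX_{V'}$ gives
\begin{equation}\label{eq:step}
\phi(\theta)=\begin{pmatrix}\Sigma'&\Sigma'\beta\\ \beta^T\Sigma'&\beta^T\Sigma'\beta+\tau\end{pmatrix},
\qquad \beta=\lambda+(I-\Lambda')(\Omega')^{-1}\eta .
\end{equation}
Let $M(\theta')$ be the square matrix of the linear map $(\lambda,\eta)\mapsto(\Sigma'\beta)_S$. It is a rational function of $\theta'$, and it is the identity at $\theta'=(0,I)$.

Call $\theta$ \emph{regular} if $\theta'$ is regular and $M(\theta')$ is invertible. For $p=1$ every parameter is regular. The regular parameters form a dense open set containing $(0,I)$. The partial matrix $\pi\phi(\theta)$ of a regular parameter determines first $\theta'$, by induction, then $(\lambda,\eta)$, and then $\tau$. Thus
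\begin{equation}\label{eq:unique}
\theta\text{ regular and }\pi\phi(\tilde\theta)=\pi\phi(\theta)\quad\Longrightarrow\quad\tilde\theta=\theta .
\end{equation}
This remains true if we use \eqref{eq:step} to extend $\phi$ to all real values of the last coordinate $\tau$.

\begin{proposition}\label{prop:dense}
A simple acyclic mixed graph $\Hh$ is densely completable if and only if it is perfect. In that case $\PD_\Hh\subseteq\PD_\D$ for a perfect DAG $\D$ with the same undirected version.
\end{proposition}

\begin{proof}
We use induction on $p$, the case $p=1$ being clear. Let $\Delta$ be the district of $p$.

$(\Leftarrow)$ If $\Hh$ is perfect, so is $\Hh'$. The complete set $\fa(\Delta)$ contains $p$ and all its neighbors, so it equals $S\cup\{p\}$. The vector $(\Omega')^{-1}\eta$ is supported on $\Delta\setminus\{p\}$, and therefore $\beta$ is supported on $S$. By \eqref{eq:step} and induction, $\PD_\Hh\subseteq\PD_\D$, where $\D$ directs each edge of $\G$ towards its larger endpoint, and $\D$ is perfect.

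Suppose that the restriction of $\Gamma\in\Q_\G$ to $V'$ equals $\pi\phi(\theta')$, with $M(\theta')$ invertible. Choose $(\lambda,\eta)$ so that $(\Sigma'\beta)_S=\Gamma_{S,p}$. Since $\Sigma'_S=\Gamma_S$, we get $\beta=(\Gamma_S)^{-1}\Gamma_{S,p}$. The choice $\tau=\Gamma_{pp|S}>0$ then completes $\Gamma$ in $\PD_\Hh$. The parameters $\theta'$ with $M(\theta')$ invertible are dense in $\Theta_{\Hh'}$, so by induction their images are dense in $\Q_{\G_{V'}}$. Restriction to $V'$ is an open map, so the partial matrices just completed are dense in $\Q_\G$.

$(\Rightarrow)$ By Lemma \ref{lem:basic} and induction, $\Hh'$ is perfect. Every district of $\Hh$ other than $\Delta$ is a district of $\Hh'$ with the same parents. It remains to show that $\fa(\Delta)$ is complete. Put
\[
\mathcal U=\{\pi\phi(\theta',\lambda,\eta,\tau):\ \theta'\text{ regular},\ \det M(\theta')\neq0,\ \tau<0\}.
\]
By \eqref{eq:unique} and invariance of domain, $\mathcal U$ is open in $\R^N$ and disjoint from $\pi(\PD_\Hh)$. Hence $\mathcal U\cap\Q_\G=\emptyset$. We draw two conclusions from this.

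First, $S$ is complete. If $i,k\in S$ were distinct and nonadjacent, we could follow \cite{BR} and take $\theta'=(0,I)$, $\beta=\lambda+\eta=\frac45(e_i+e_k)$ and $\tau=-\frac7{25}$. The resulting element of $\mathcal U$ has unit diagonal, and its only other nonzero entries are $\frac45$ on the edges $ip$ and $kp$. No clique contains both edges, so this element lies in $\Q_\G$, a contradiction.

Second, $\beta$ is always supported on $S$. By continuity we may assume that $\theta'$ is regular and $\det M(\theta')\ne0$. Let $b$ be the orthogonal projection of $\beta$ onto $\R^S$ for the inner product defined by $\Sigma'$, so that $(\Sigma'b)_S=(\Sigma'\beta)_S$. If $b\ne\beta$, then $\delta=\beta^T\Sigma'\beta-b^T\Sigma'b>0$. The block matrices in \eqref{eq:step} formed from $(\beta,-\delta/2)$ and from $(b,\delta/2)$ then have the same image under $\pi$. The first matrix shows that this image lies in $\mathcal U$. The second is positive definite, so the image lies in $\Q_\G$, again a contradiction.

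Now let $J$ be the adjacency matrix of the bidirected edges of $\Hh'$. Take $\Omega'=I-\epsilon J$ with $\epsilon>0$ small, and let $\eta$ be the indicator vector of $\sib(p)$. Then $(\Omega')^{-1}\eta=\sum_{n\ge0}\epsilon^nJ^n\eta$ is positive on $\Delta\setminus\{p\}$ and zero elsewhere. Take $\lambda=0$, and $\Lambda'_{ij}=-1$ on every arrow of $\Hh'$. Then $\beta$ is positive on $\fa(j)$ for all $j\in\Delta\setminus\{p\}$. Hence $\fa(\Delta)$ is contained in the complete set $S\cup\{p\}$.
\end{proof}

\begin{proposition}\label{prop:exact}
A simple acyclic mixed graph $\Hh$ is completable if and only if it is perfect and arid. In that case $\pi\phi:\Theta_\Hh\to\Q_\G$ is a bijection.
\end{proposition}

\begin{proof}
$(\Leftarrow)$ The graph $\Hh'$ is perfect and arid, hence completable by induction. By Theorem \ref{thm:DFS} and \eqref{eq:step}, the map $(\lambda,\eta)\mapsto\beta$ is injective for every $\theta'$. Since $\beta$ is supported on $S$, we have $(\Sigma'\beta)_S=\Sigma'_S\beta_S$. Thus $M(\theta')$ is always invertible, and the construction in the previous proof completes every $\Gamma\in\Q_\G$.

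$(\Rightarrow)$ The graph is perfect by Proposition \ref{prop:dense}. We claim that every parameter is regular. By Lemma \ref{lem:basic} and induction this holds for $\Hh'$. Suppose that some $M(\theta')$ is singular. Extend $\pi\phi(\theta')$ by a vector $\Gamma_{S,p}$ outside the range of $M(\theta')$, and by an entry $\Gamma_{pp}$ so large that $\Gamma\in\Q_\G$. By \eqref{eq:unique} for $\Hh'$, any completion of $\Gamma$ must use the parameter $\theta'$, so none exists. This proves the claim. By \eqref{eq:unique}, $\pi\phi$ is injective. So is $\phi$, and $\Hh$ is arid by Theorem \ref{thm:DFS}.
\end{proof}

\section{The completion problem for digraphs with cycles}\label{sec:cyclic}

Let $\D$ be a simple digraph whose undirected version $\G$ is decomposable. Here $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_p)$. Our aim is to show that $\D$ is acyclic if it is densely completable.

\subsection{A degenerating sequence of partial matrices}

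Fix a clique $C$ of size $c\geq2$ and number the vertices as in (D1). This numbering has no relation to the arrows of $\D$. For $0\le k\le|B_j|$, let $B_{j,k}$ consist of the $k$ smallest elements of $B_j$. For $\Gamma\in\Q_\G$ define
\[
y_{j,k}=\Gamma_{jj|B_{j,k}},\qquad
w_j=(\Gamma_{jj|B_j})^{-1/2}\bigl(e_j-(\Gamma_{B_j})^{-1}\Gamma_{B_j,j}\bigr)\in\R^p .
\]
If the covariance matrix of $X$ completes $\Gamma$, then $w_j^TX$ is the standardized residual of $X_j$ given $X_{B_j}$. The vector $y=(y_{j,k})$ has exactly $\sum_j(1+|B_j|)=N$ coordinates.

\begin{definition}
A sequence $y(t)\in(0,\infty)^N$, $t=1,2,\dots$, is \emph{separated} if for every nonzero $\alpha\in\mathbb Z^N$ the monomial $y(t)^\alpha$ either tends to $0$ or tends to $\infty$.
\end{definition}

Along a separated sequence, any finite nonempty set of monomials has a \emph{dominant} member, compared with which all the others are negligible. The dominant member does not change if the coordinates of $y(t)$ are multiplied by factors bounded away from $0$ and $\infty$.

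\begin{lemma}\label{lem:sequence}
Every dense subset of $\Q_\G$ contains a sequence $\Gamma(t)$ along which $y$ is separated and
\begin{equation}\label{eq:large}
\min_{i\in C}|(w_c)_i|>\max_{j\ne c}\|w_j\| .
\end{equation}
\end{lemma}

\begin{proof}
For $(j,k)\ne(c,c-1)$ choose positive numbers $\gamma_{j,k}$ that are linearly independent over $\mathbb Q$ and increasing in $k$. Fix $t$, and put $\hat y_{j,k}=e^{-t\gamma_{j,k}}$ and $\hat y_{c,c-1}=0$.

We build a partial matrix $\bar\Gamma$ by treating $j=1,\dots,p$ in turn. Given $\bar\Gamma_{B_j}=LL^T$ with $L$ lower triangular and invertible, set
\[
\bar\Gamma_{jj}=\hat y_{j,0},\qquad \bar\Gamma_{B_j,j}=Lz,\qquad z_k=(\hat y_{j,k-1}-\hat y_{j,k})^{1/2}.
\]
Then $\bar\Gamma_{jj|B_{j,k}}=\hat y_{j,0}-z_1^2-\dots-z_k^2=\hat y_{j,k}$. For $j\ne c$, the block on $B_j\cup\{j\}$ is therefore positive definite. For $j=c$ this block is $\bar\Gamma_C$, and it is positive semidefinite with kernel spanned by $v=(-L^{-T}z,1)$. At this step we perturb $z$, keeping $\bar\Gamma_{cc}=\|z\|^2$, so that $v$ has no zero entry. We take the perturbation so small that $\frac12<y_{c,k}/\hat y_{c,k}<2$ for $k<c-1$. Every proper principal submatrix of $\bar\Gamma_C$ is now positive definite.

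A complete set with largest element $j$ lies in $B_j\cup\{j\}$. Hence at each stage all the complete sets treated so far, other than $C$, have positive definite blocks. No $B_j$ equals $C$, because $C$ is a clique. The construction can thus be carried through to $j=p$.

For $\delta>0$ we have $\bar\Gamma+\delta e_ce_c^T\in\Q_\G$. At this point $y_{c,c-1}=\delta$ and $w_c=\delta^{-1/2}v$. As $\delta\to0$, the other $y_{j,k}$ and the other $w_j$ converge to their values at $\bar\Gamma$. For small $\delta$ we therefore have \eqref{eq:large}, together with
\[
y_{c,c-1}<e^{-t^2},\qquad \tfrac12<y_{j,k}\,e^{t\gamma_{j,k}}<2\quad\text{for }(j,k)\ne(c,c-1).
\]
These strict inequalities define a nonempty open subset of $\Q_\G$. Choose $\Gamma(t)$ in its intersection with the given dense set.

Let $\alpha\in\mathbb Z^N$ be nonzero. If $\alpha_{c,c-1}\ne0$, then $\log y^\alpha=\alpha_{c,c-1}\log y_{c,c-1}+O(t)$. Otherwise $\log y^\alpha=-t\sum\alpha_{j,k}\gamma_{j,k}+O(1)$, and the sum is nonzero. In both cases $y^\alpha$ tends to $0$ or to $\infty$.
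\end{proof}

\subsection{Completions along a separated sequence}

Through $\Gamma=\pi\phi(\theta)$ we regard $y$ and the $w_j$ as functions on $\Theta_\D$. The coordinates of $y$ are rational functions. For $s\in(0,\infty)^p$, let $\theta^s$ be obtained from $\theta$ by replacing each $\omega_j$ with $s_j\omega_j$. In the positive semidefinite order, $\phi(\theta^s)$ lies between $(\min_i s_i)\phi(\theta)$ and $(\max_i s_i)\phi(\theta)$. Schur complements are monotone in this order, so
\begin{equation}\label{eq:bounded}
\min_i s_i\le \frac{y_{j,k}(\theta^s)}{y_{j,k}(\theta)}\le\max_i s_i .
\end{equation}
The next lemma uses the fact that the model has only $N$ parameters. Extracting a dominant monomial from an algebraic relation is a standard device in valuation theory and in the study of logarithmic limit sets \cite{Bergman}.

\begin{lemma}\label{lem:algebra}
Let $\theta(t)\in\Theta_\D$ be a sequence along which $y$ is separated.

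$(a)$ Let $g$ be a rational function without poles on $\Theta_\D$. If $g(\theta(t)^s)$ has a finite limit $g_\infty(s)$ for every $s$, then $g_\infty$ takes only finitely many values.

$(b)$ There is no $\ell\in V$ such that $y_{j,k}(\theta(t)^s)/y_{j,k}(\theta(t))\to1$ for all $(j,k)$ and all $s$ with $s_i=1$ for $i\ne\ell$.
\end{lemma}

\begin{proof}
Any $N+1$ rational functions of $N$ variables are algebraically dependent. For each rational $g$ without poles there is thus a nonzero real polynomial $P$ with $P(y,g)=0$ on $\Theta_\D$.

$(a)$ Write $P=\sum_\alpha y^\alpha P_\alpha(g)$, where the $P_\alpha$ are nonzero polynomials in one variable. Let $y^{\alpha^*}$ be dominant among these monomials along $\theta(t)$. By \eqref{eq:bounded} it is also dominant along $\theta(t)^s$, for each fixed $s$. Dividing by it and passing to the limit gives $P_{\alpha^*}(g_\infty(s))=0$.

$(b)$ Suppose that such an $\ell$ exists. Take $g=\omega_\ell$ and write $P=\sum_nR_n(y)\omega_\ell^n$, keeping only the nonzero polynomials $R_n$. Each $R_n(y)$ is asymptotic to its dominant term, both along $\theta(t)$ and along $\theta(t)^s$. Hence $r_n(t)=R_n(y(\theta(t)))\,\omega_\ell(t)^n$ is nonzero for large $t$, and the relation $P=0$ at $\theta(t)^s$ reads
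\[
\sum_n(1+o(1))\,r_n(t)\,s_\ell^{\,n}=0 .
\]
Pass to a subsequence along which the vector $(r_n(t))_n/\max_n|r_n(t)|$ converges. Its limit is the coefficient vector of a nonzero polynomial that vanishes at every $s_\ell>0$, which is impossible.
\end{proof}

Put $F=\Omega^{1/2}(I-\Lambda)^{-1}$, so that $\Sigma=\phi(\theta)=F^TF$. Let $W$ be the matrix with columns $w_1,\dots,w_p$. The entry $(FW)_{\ell j}$ is the correlation between the error $\varepsilon_\ell$ and the residual $w_j^TX$.

\begin{lemma}\label{lem:permutation}
If $y$ is separated along $\theta(t)\in\Theta_\D$, then along a subsequence $FW$ converges to a signed permutation matrix.
\end{lemma}

\begin{proof}
For $A,J\subseteq V$ with $|J|=|A|$, put $q_{A,J}=(\det F_{J,A})^2/\det\Sigma_A$. These are nonnegative rational functions of $\theta$ without poles on $\Theta_\D$. With $s^J=\prod_{i\in J}s_i$, the Cauchy--Binet formula gives
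\begin{equation}\label{eq:CB}
\frac{\det\phi(\theta^s)_A}{\det\phi(\theta)_A}=\sum_Js^Jq_{A,J}(\theta).
\end{equation}
In particular $\sum_Jq_{A,J}=1$. Pass to a subsequence along which every $q_{A,J}$ has a limit $\bar q_{A,J}$. Then
\[
q_{A,J}(\theta(t)^s)\longrightarrow\frac{s^J\bar q_{A,J}}{\sum_Ks^K\bar q_{A,K}} .
\]
If $\bar q_{A,J}$ and $\bar q_{A,K}$ were both positive for some $J\ne K$, this limit would be strictly increasing in $s_\ell$ for $\ell\in J\setminus K$. That contradicts Lemma \ref{lem:algebra}$(a)$. So for each $A$ there is a set $\sigma(A)$ of size $|A|$ with $\bar q_{A,\sigma(A)}=1$.

Let $\Pi_A=F_{V,A}(\Sigma_A)^{-1}(F_{V,A})^T$ be the orthogonal projection onto the span of the columns of $F$ indexed by $A$. Differentiating \eqref{eq:CB} with respect to $s_\ell$ at $s=(1,\dots,1)$ gives $(\Pi_A)_{\ell\ell}=\sum_{J\ni\ell}q_{A,J}$. Thus the diagonal of $\Pi_A$ tends to the indicator vector of $\sigma(A)$. Since $\sum_{i\ne\ell}(\Pi_A)_{i\ell}^2=(\Pi_A)_{\ell\ell}-(\Pi_A)_{\ell\ell}^2$, the matrix $\Pi_A$ tends to the coordinate projection onto $\R^{\sigma(A)}$. In particular $\sigma$ preserves inclusions.

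Let $\ell_j$ be the single element of $\sigma(B_j\cup\{j\})\setminus\sigma(B_j)$. The definition of $w_j$ gives
\[
(Fw_j)(Fw_j)^T=\Pi_{B_j\cup\{j\}}-\Pi_{B_j},
\]
so along a further subsequence $Fw_j\to\pm e_{\ell_j}$ for every $j$. It remains to prove that $\{\ell_1,\dots,\ell_p\}=V$.

If $A$ is complete with largest element $j$, then $\sigma(A)\subseteq\sigma(B_j)\cup\{\ell_j\}$. The set $B_j$ is complete and its elements are smaller than $j$. By induction, $\sigma(A)\subseteq\{\ell_1,\dots,\ell_p\}$ for every complete $A$. Suppose that some $\ell\in V$ is not among the $\ell_j$, and let $s_i=1$ for $i\ne\ell$. Then the ratio \eqref{eq:CB} tends to $1$ for every complete $A$. Each $y_{j,k}$ is a quotient of two principal minors indexed by complete sets, so $y_{j,k}(\theta(t)^s)/y_{j,k}(\theta(t))\to1$. This contradicts Lemma \ref{lem:algebra}$(b)$.
\end{proof}

\subsection{Cliques, families and sinks}

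\begin{proposition}\label{prop:family}
In a densely completable simple digraph, every clique is contained in $\fa(\ell)$ for some vertex $\ell$.
\end{proposition}

\begin{proof}
The graph $\G$ is decomposable by Lemma \ref{lem:basic}. The claim is trivial for a clique with one vertex, so let $C$ be a clique of size $c\ge2$, numbered as above. Apply Lemma \ref{lem:sequence} to the dense set $\pi(\PD_\D)$, and choose any $\theta(t)$ with $\pi\phi(\theta(t))=\Gamma(t)$. By Lemma \ref{lem:permutation} there is an $\ell$ such that $(FW)^{-1}e_\ell\to\pm e_c$ along a subsequence. Therefore
\[
\omega_\ell^{-1/2}(I-\Lambda)e_\ell=F^{-1}e_\ell=W(FW)^{-1}e_\ell=(\pm1+o(1))\,w_c+\sum_{j\ne c}o(1)\,w_j .
\]
By \eqref{eq:large}, for large $t$ the right-hand side is nonzero in every coordinate $i\in C$. The left-hand side is supported on $\fa(\ell)$.
\end{proof}

\begin{lemma}\label{lem:sink}
Let $\D$ be a simple digraph with decomposable undirected version. If every clique is contained in the family of some vertex, then $\D$ has a sink.
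\end{lemma}

\begin{proof}
Suppose there is no sink. For each vertex $j$ choose an arrow $j\to j^+$ and a clique $K(j)$ containing $j$ and $j^+$. For each clique $C$ choose $j_C$ with $C\subseteq\fa(j_C)$. Maximality of $C$ gives $j_C\in C$. Since $\D$ is simple, $j_C^+\notin\fa(j_C)$, and so $K(j_C)\ne C$.

In the tree of (D2), let each clique $C$ mark the first edge of the path from $C$ to $K(j_C)$. Every clique on this path contains $j_C$. A tree has fewer edges than nodes, so some edge $CC'$ is marked by both of its endpoints. Then $j_C$ and $j_{C'}$ both lie in $C\cap C'$. If they are distinct, each is a parent of the other, contrary to simplicity. If both equal $j$, then $K(j)$ lies on both sides of the edge $CC'$, which is impossible in a tree.
\end{proof}

\begin{proposition}\label{prop:acyclic}
Every densely completable simple digraph is acyclic.
\end{proposition}

\begin{proof}
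By Lemma \ref{lem:basic}$(b)$, Proposition \ref{prop:family} and Lemma \ref{lem:sink}, the digraph has a sink. The remaining vertices form an ancestral set. They induce a densely completable digraph by Lemma \ref{lem:basic}$(a)$, and this digraph is acyclic by induction on $p$. No directed cycle passes through a sink.
\end{proof}

\section{Completable mixed graphs and generalization of Ben-David and Rajaratnam's result}\label{sec:main}

We now bring the two cases together. Consider the following condition on a mixed graph.
\begin{itemize}
\item[$(*)$] No vertex that lies on a directed cycle is joined to one of its ancestors by a bidirected edge.
\end{itemize}
All digraphs and all acyclic mixed graphs satisfy $(*)$.

\begin{theorem}\label{thm:main}
Let $\Hh$ be a simple mixed graph satisfying $(*)$, with undirected version $\G$.
\begin{itemize}
\item[$(a)$] Almost every partial positive definite matrix over $\G$ has a completion in $\PD_\Hh$ if and only if $\Hh$ is acyclic and perfect. Otherwise completion fails on a nonempty open subset of $\Q_\G$.
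\item[$(b)$] All partial positive definite matrices over $\G$ have completions in $\PD_\Hh$ if and only if $\Hh$ is acyclic, perfect and arid. In that case the completion is unique and $\PD_\Hh=\PD_\G$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that $\Hh$ is acyclic if it is densely completable. Suppose it is densely completable and has a directed cycle. Among the strongly connected components of its directed part that have more than one vertex, choose one, $Z$, that is first in a topological order of the components. Let $A$ be the set of ancestors of $Z$ that lie outside $Z$. Then $A$ and $A\cup Z$ are ancestral, and $\Hh_A$ is acyclic. By $(*)$, no bidirected edge of $\Hh_{A\cup Z}$ meets $Z$.

By Lemma \ref{lem:basic} and Proposition \ref{prop:dense}, $\PD_{\Hh_A}$ is contained in the model of a DAG with undirected version $\G_A$. Let $\D$ be the simple digraph obtained from $\Hh_{A\cup Z}$ by replacing $\Hh_A$ with that DAG. (If $A$ is empty, nothing is replaced.) In the models of both graphs,
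\[
X_Z=(I-\Lambda_Z)^{-T}\bigl((\Lambda_{A,Z})^TX_A+\varepsilon_Z\bigr),
\]
where $\varepsilon_Z$ has independent coordinates and is independent of $X_A$. The parameters on $A$ thus enter only through the covariance matrix of $X_A$, and so $\PD_{\Hh_{A\cup Z}}\subseteq\PD_\D$. By Lemma \ref{lem:basic}, $\D$ is densely completable. But it has a directed cycle in $Z$, contradicting Proposition \ref{prop:acyclic}.

The two equivalences and the uniqueness now follow from Propositions \ref{prop:dense} and \ref{prop:exact}. A perfect DAG has the same model as its undirected version \cite[Proposition 3.1]{BR}, so in case $(b)$ Proposition \ref{prop:dense} gives $\PD_\Hh\subseteq\PD_\G$. The map $\pi$ is injective on $\PD_\G$ \cite{Grone}, and it already carries $\PD_\Hh$ onto $\Q_\G$. Hence the two sets are equal.
\end{proof}

\begin{corollary}\label{cor:digraph}
For any digraph $\D$ without $2$-cycles the following are equivalent: $\D$ is completable; $\D$ is densely completable; $\D$ is a perfect DAG.
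\end{corollary}

\begin{proof}
Such a digraph is simple and arid, and it satisfies $(*)$.
\end{proof}

\begin{Rem}
Theorem 4.1 of \cite{BR} is the equivalence of the first and third conditions under the assumption that $\D$ is acyclic. Some restriction on multiple edges is needed, because adding reversed arrows to a perfect DAG enlarges its parameter space without changing $\Q_\G$.
\end{Rem}

If the parameters are also required to be unique, no hypothesis on the graph is needed.

\begin{corollary}
For an arbitrary mixed graph $\Hh$, the map $\pi\phi:\Theta_\Hh\to\Q_\G$ is a bijection if and only if $\Hh$ is acyclic, perfect and arid.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:DFS}, either condition implies that $\Hh$ is simple and acyclic. Proposition \ref{prop:exact} then applies.
\end{proof}

A DAG is perfect as soon as any two edges with arrowheads at a common vertex have adjacent other endpoints. For mixed graphs this local condition does not guarantee completion.

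\begin{Ex}
Let $\Hh$ have the edges $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$, $3\to1$ and $2\to4$. It is acyclic and arid, and it satisfies the local condition. It is not perfect, since its only district contains the nonadjacent vertices $1$ and $4$. Consider
\[
\Gamma=\begin{pmatrix}1&2/3&0&?\\ 2/3&1&2/3&0\\ 0&2/3&1&2/3\\ ?&0&2/3&1\end{pmatrix}\in\Q_\G .
\]
The equations $\Omega_{13}=\Omega_{24}=0$ force $\Lambda=0$, so the missing entry must be $\Omega_{14}=0$. The resulting matrix has determinant $-11/81$. Hence $\Gamma$ has no completion in $\PD_\Hh$.
\end{Ex}

The next example shows that parts $(a)$ and $(b)$ of Theorem \ref{thm:main} describe different classes.

\begin{Ex}
Let $\Hh$ have the edges $1\to2\to3\to4$, $1\leftrightarrow3$, $1\leftrightarrow4$ and $2\leftrightarrow4$. It is acyclic and complete, hence densely completable. It is not arid; indeed it is one of the two smallest simple acyclic graphs for which $\phi$ is not injective \cite[Corollary 1]{DFS}. The matrix
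\[
\Sigma=\begin{pmatrix}2&2&1&0\\ 2&4&3&0\\ 1&3&3&1\\ 0&0&1&3\end{pmatrix}
\]
has leading principal minors $2,4,2,2$. In $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$, the equations $\Omega_{12}=\Omega_{23}=0$ give $\Lambda_{12}=\Lambda_{23}=1$. Then $\Omega_{34}=1$ for every value of $\Lambda_{34}$, so $\Sigma\notin\PD_\Hh$.
\end{Ex}

Finally, condition $(*)$ cannot be omitted from part $(a)$.

\begin{Ex}
Let $\Hh$ have the directed cycles $1\to2\to3\to1$ and $1\to2\to4\to5\to1$, with bidirected edges on the four remaining pairs. We show that $\PD_\Hh$ contains almost every $\Sigma\succ0$.

Write $\langle a,b\rangle=a^T\Sigma b$. Then $\Sigma\in\PD_\Hh$ exactly when there is an invertible $I-\Lambda$, with $\Lambda$ supported on the arrows, whose $i$th and $j$th columns are orthogonal whenever $i\to j$. For a scalar $x$ put $b_2=e_2-xe_1$, and define successively
\[
b_j=\langle b_i,e_i\rangle e_j-\langle b_i,e_j\rangle e_i\qquad\text{for }(i,j)=(2,3),\ (2,4),\ (4,5).
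\]
These vectors are affine in $x$. Let $b_1\in\R^{\{1,3,5\}}$ be the cross product of $(\langle b_3,e_k\rangle)_{k=1,3,5}$ and $(\langle b_5,e_k\rangle)_{k=1,3,5}$. Each $b_j$ is supported on $\fa(j)$, and five of the six orthogonality relations hold identically. Set
\[
f(x)=\langle b_1,b_2\rangle,\qquad h(x)=\det(b_1,\dots,b_5)\prod_{j=1}^5(b_j)_j .
\]
The polynomial $f$ has degree at most three. If it has a real root at which $h\ne0$, then the vectors $b_j/(b_j)_j$ are the columns of a suitable $I-\Lambda$.

Take $\Sigma$ with unit diagonal, $\Sigma_{13}=\Sigma_{14}=\Sigma_{25}=\frac12$, and zeros on the other pairs. Then
\[
b_1=e_1-\Bigl(\frac12+\frac{x^2}{32}\Bigr)e_3+\frac x8e_5,\quad b_3=e_3+\frac x2e_2,\quad b_4=e_4+\frac x2e_2,\quad b_5=e_5-\frac x4e_4 .
\]
This gives $f=x(x^2-44)/64$ and $h=1+x^2/4$, which have no common complex root. Hence the coefficient of $x^3$ in $f$ and the resultant of $f$ and $h$ are nonzero polynomials in the entries of $\Sigma$. Wherever both are nonzero, the cubic $f$ has a real root at which $h\neq 0$. Thus $\Hh$ is densely completable although it is cyclic.
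\end{Ex}

We do not know whether $(*)$ can be omitted from part $(b)$ of Theorem \ref{thm:main}.

\end{document}
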